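# Distributed High-Dimensional Quantile Regression: A Short Proof of the Convergence Rate and Support Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the convergence rate and support recovery theorems of Wang and Shen (2024) for distributed sparse quantile regression. The global bandwidth of their double-smoothing estimator cancels exactly, leaving a proximal Newton step. Bernstein's inequality on one grid linearizes this step, and one deterministic argument then gives the support, the $\ell_2$-error and the $\ell_\infty$-error together. No restricted eigenvalue bound, inverse sample Hessian or imported empirical process lemma is needed. The assumptions and rates are the original ones, including the full sparsity range $s=\mathcal O(n^r)$, $r<1/3$. We also make the "sufficiently large" tuning constants precise: each must be large relative to the preceding one. An example shows that the theorems are false without this proviso.

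## 1. Introduction

Large datasets are often split among machines that can exchange only short messages. Quantile regression (Koenker and Bassett, 1978) suits such data because it tolerates heavy-tailed and heteroscedastic errors. Its loss is not smooth, however, and this complicates the analysis of distributed Newton-type methods.

Wang and Shen (2024), cited below as WS, introduced the distributed high-dimensional sparse quantile regression (DHSQR) estimator for this setting. Their main result bounds its $\ell_2$-error after $t$ rounds of communication, and a companion result gives a *beta-min* condition for support recovery. After a bounded number of rounds, both match the rates available with all the data on one machine. The proof analyzes two kernel Hessians, imports an empirical process lemma, and uses separate lasso arguments for estimation and selection.

We ask two questions. *First, which of these ingredients are needed? Second, how large must the tuning constants be?* Our contributions are as follows.

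**Methodological reduction.** The DHSQR iterates do not depend on the global bandwidth. Each round uses only the pooled subgradient and the kernel Hessian of the central machine, so the global Hessian needs no analysis.

**Theoretical simplification.** We write the gradient of each quadratic program as the *population* Hessian times the estimation error, plus a remainder. Lemma A.1 bounds the remainder. Proposition A.2 turns this into one inequality that contains both theorems. The only concentration result quoted is the scalar Bernstein inequality.

**Tuning constants.** WS use one generic symbol $C$ for the tuning constant of every round. We prove their theorems when the first constant is large relative to the constant in the initial error, and each later one is large relative to its predecessor. This is what repeated application of their one-step theorem requires. If $C$ is instead read as a single number, common to all rounds or unrelated to the initial error, the statements are false (Proposition C.1).

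### 1.1. Related Work

**Distributed methods.** Pairing a global gradient with local curvature is the idea behind Shamir et al. (2014), Wang et al. (2017) and Jordan et al. (2019). A penalized quadratic update of this kind is a proximal Newton step (Lee et al., 2014).

**Distributed linear quantile regression.** The closest predecessor of WS is Chen et al. (2020), who assume that the errors are independent of the covariates. WS follow their proof scheme. Tan et al. (2022) obtain rates for a convolution-smoothed procedure. More recent papers treat privacy (Shen et al., 2025), decentralized networks (Yang et al., 2026) and signed voting (Chang et al., 2026). These concern other estimators, and we know of no proof of the DHSQR theorems besides the original.

**Proof techniques.** The tools below are standard. Discretizing a ball of vectors supported on the true model also appears in WS. The primal-dual witness construction is due to Wainwright (2009). The idea of running it with the population Hessian and a sup-norm remainder comes from Ravikumar et al. (2011); see also Lee et al. (2015) for a general framework. Our contribution is the reduction that makes these two devices sufficient.

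### 1.2. Notations

Coordinates are indexed by $0,\dots,p$. We write $|\cdot|_q$ for vector norms, $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix, and $\|\cdot\|_{op}$ for its operator norm. Index sets in subscripts select subvectors and submatrices. An unsubscripted $C$, and the constants in $\lesssim$ and $\asymp$, depend only on the constants in the assumptions and the bandwidth condition. Limits are taken as $N\to\infty$.

## 2. Methodology

This section recalls the estimator and removes the global bandwidth from it.

### 2.1. The Linear Quantile Model

Let $(X_i,Y_i)$, $1\le i\le N$, be independent copies of $(X,Y)$, where $X=(x_0,\dots,x_p)^{\mathrm T}$, $x_0=1$, and
$$
Y=X^{\mathrm T}\beta^*+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid X)=\tau\in(0,1).
$$
The conditional density of $\varepsilon$ is $f_{\varepsilon|X}$. The central machine holds the $n$ observations indexed by $\mathcal M_1$. For a kernel $K$, put $K_h(\cdot)=K(\cdot/h)/h$.

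### 2.2. Distributed Estimation as a Newton-type Step

Round $g$ of DHSQR starts from $\widehat\beta_{g-1}$, with residuals $\widehat e_i=Y_i-X_i^{\mathrm T}\widehat\beta_{g-1}$. Given a global bandwidth $h$ and a local bandwidth $b$, it forms
$$
\widetilde X_i=\sqrt{K_h(\widehat e_i)}\,X_i,\qquad
\widetilde Y_i=\widetilde X_i^{\mathrm T}\widehat\beta_{g-1}-\frac{\mathbf 1\{\widehat e_i\le0\}-\tau}{\sqrt{K_h(\widehat e_i)}},
$$
$$
z_N=\frac1N\sum_{i=1}^N\widetilde X_i\widetilde Y_i,\qquad
\widehat D_h=\frac1N\sum_{i=1}^N\widetilde X_i\widetilde X_i^{\mathrm T},\qquad
\widehat D_{1,b}=\frac1n\sum_{i\in\mathcal M_1}K_b(\widehat e_i)X_iX_i^{\mathrm T},
$$
and returns
$$
\widehat\beta_g=\operatorname*{argmin}_\beta\ \tfrac12\beta^{\mathrm T}\widehat D_{1,b}\beta-\beta^{\mathrm T}\{z_N+(\widehat D_{1,b}-\widehat D_h)\widehat\beta_{g-1}\}+\lambda_{N,g}|\beta|_1. \tag{1}
$$

Define the pooled subgradient and the local Hessian at $\beta^*+\delta$ by
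$$
G(\delta)=\frac1N\sum_{i=1}^NX_i\big(\mathbf 1\{\varepsilon_i\le X_i^{\mathrm T}\delta\}-\tau\big),\qquad
D(\delta)=\frac1n\sum_{i\in\mathcal M_1}K_b(\varepsilon_i-X_i^{\mathrm T}\delta)X_iX_i^{\mathrm T}.
$$
Take $\delta=\widehat\beta_{g-1}-\beta^*$. Then $\widehat D_{1,b}=D(\delta)$, and multiplying out $\widetilde X_i\widetilde Y_i$ gives
$$
z_N=\widehat D_h\widehat\beta_{g-1}-G(\delta). \tag{2}
$$
So $\widehat D_h$ cancels from (1). With $u=\beta-\beta^*$ and $\lambda=\lambda_{N,g}$, the objective is, up to an additive constant,
$$
F(u)=\tfrac12(u-\delta)^{\mathrm T}D(\delta)(u-\delta)+G(\delta)^{\mathrm T}u+\lambda|\beta^*+u|_1. \tag{3}
$$
This explains why the sensitivity experiment of WS reports identical results for all four global bandwidths.

**Remark 2.1.** Identity (2) also defines $z_N$ when some $K_h(\widehat e_i)$ vanish. All pseudo data in round $g$ are built from $\widehat\beta_{g-1}$, as the text of WS prescribes. One superscript in their displayed pseudo response lags by a round, which we read as a misprint.

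## 3. Statistical Guarantees

Let $S=\{0\le j\le p:\beta_j^*\ne0\}$ and $s=|S|\ge1$. The intercept is penalized in (1), and the proofs of WS use $\beta^*_{S^c}=0$. A nonzero intercept is therefore counted in $S$, as in Chen et al. (2020). The following assumptions are those of WS.

**Assumption 3.1.** The kernel $K$ is a bounded symmetric probability density with a bounded derivative, a finite second moment, and $\min_{|y|\le1}K(y)>0$.

**Assumption 3.2.** Almost surely, $f_{\varepsilon|X}$ is $l_0$-Lipschitz and $0<f_1\le f_{\varepsilon|X}(0)\le f_2$.

**Assumption 3.3.** With $\Sigma=\mathbb E XX^{\mathrm T}$, we have $\mathbb P(|X^{\mathrm T}\Sigma^{-1/2}v|\ge c_1y)\le2e^{-y^2/2}$ for all unit vectors $v$ and all $y>0$.

**Assumption 3.4.** The eigenvalues of $I=\mathbb E\{f_{\varepsilon|X}(0)XX^{\mathrm T}\}$ lie in $[\lambda_-,\lambda_+]\subset(0,\infty)$, and $\|I_{S^c\times S}I_{S\times S}^{-1}\|_\infty\le1-\alpha$ with $\alpha\in(0,1)$.

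**Assumption 3.5.** We have $p=\mathcal O(N^\nu)$, $n\ge N^c$ and $s=\mathcal O(n^r)$, where $\nu>0$, $0<c<1$ and $0\le r<1/3$.

**Assumption 3.6.** With $a_N=\sqrt{s\log N/n}$, we have $|\widehat\beta_0-\beta^*|_2=\mathcal O_{\mathbb P}(a_N)$ and $\mathbb P(\operatorname{supp}\widehat\beta_0\subseteq S)\to1$.

The initial estimator may depend on the whole sample in any way. To keep track of the constant hidden in Assumption 3.6, define the event
$$
\mathcal E_0(C_0)=\{\operatorname{supp}\widehat\beta_0\subseteq S,\ |\widehat\beta_0-\beta^*|_2\le C_0a_N\}.
$$
The rates are expressed through $\eta=\max\{(s\log n/n)^{1/3},a_N\}$ and, for $g\ge0$,
$$
\kappa_g=\max\Big\{s^{5g/6}\Big(\frac{\log n}n\Big)^{(2g+3)/6},\ s^g\Big(\frac{\log N}n\Big)^{(g+1)/2}\Big\},\qquad
\omega_g=\sqrt{\frac{\log N}N}+\kappa_g .
$$
In the notation of WS, $\kappa_g=\kappa(\frac{5g}6,g,g)$ and $\sqrt s\,\kappa_t=\kappa(\frac{5t+3}6,\frac{2t+1}2,t)$. We begin with the convergence rate.

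**Theorem 3.7.** *Let Assumptions 3.1–3.5 hold, let $b\asymp(s\log n/n)^{1/3}$, and let $h>0$ be arbitrary. There exist a constant $A\ge1$, depending only on the constants in these conditions, and an event $\mathcal E$ with the following property. Let $t\ge1$ and $C_0\ge1$, and take*
$$
\lambda_{N,g}=C_g\Big(\sqrt{\frac{\log N}N}+\kappa_g\Big),\qquad C_g\ge AC_{g-1},\qquad 1\le g\le t. \tag{4}
$$
*Let $N$ exceed a threshold depending only on the same constants and on an upper bound for $C_t$. Then $\mathbb P(\mathcal E)\ge1-1/N$. On $\mathcal E\cap\mathcal E_0(C_0)$, each of the $t$ programs (1) has a unique minimizer, and*
$$
|\widehat\beta_t-\beta^*|_2\le\frac{2C_t}{\lambda_-}\Big(\sqrt{\frac{s\log N}N}+\sqrt s\,\kappa_t\Big).
$$

Support recovery holds on the same event. Write $\widehat S_t=\operatorname{supp}\widehat\beta_t$.

**Theorem 3.8.** *In the setting of Theorem 3.7, on $\mathcal E\cap\mathcal E_0(C_0)$ we have $\widehat S_t\subseteq S$ and*
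$$
|\widehat\beta_t-\beta^*|_\infty\le2C_t\,\|I_{S\times S}^{-1}\|_\infty\Big(\sqrt{\frac{\log N}N}+\kappa_t\Big).
$$
*If $\min_{j\in S}|\beta_j^*|$ exceeds the right side, then $\widehat S_t=S$ and all signs are correct.*

These are the multi-round rate and *beta-min* condition of WS (their Theorems 3.8 and 3.10). Their one-step results (Theorems 3.7 and 3.9) are the case $t=1$, because $\kappa_1\le a_N\eta\le c^{-1/2}\kappa_1$ by (6) below. For large $N$ we have $\sqrt s\,\eta\le n^{-1/18}$, so (6) also gives $\kappa_t\le\sqrt{\log N/N}$ once $t\ge9(1/c-1)$. A bounded number of rounds thus reaches the rate $\sqrt{s\log N/N}$.

**Remark 3.9.** Under Assumption 3.6, for every $\epsilon>0$ there is a $C_0$ for which all the conclusions hold with probability at least $1-\epsilon$ for large $N$. If $\mathbb P(\mathcal E_0(C_0))\to1$ for some fixed $C_0$, they hold with probability tending to one.

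The event $\mathcal E$ does not depend on the $C_g$, so these may also be random. Take $C_0=\max\{1,|\widehat\beta_0-\beta^*|_2/a_N\}$ and any $C_g=\mathcal O_{\mathbb P}(1)$ satisfying (4). Then Assumptions 3.1–3.6 give exactly $|\widehat\beta_t-\beta^*|_2=\mathcal O_{\mathbb P}(\sqrt s\,\omega_t)$ and $\mathbb P(\widehat S_t\subseteq S)\to1$. Appendix C shows that neither the dependence of $C_1$ on $C_0$ nor the growth between rounds can be dropped.

## 4. Conclusion

DHSQR is a proximal Newton method with a single effective bandwidth. Its estimation and selection guarantees follow from one uniform linearization and one use of the optimality conditions. The argument relies on the irrepresentable condition and on an initial estimator supported in $S$, both assumed by WS. It would be interesting to find an equally short analysis for an initial estimator with false positives.

## A. Proof of the Main Results

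Throughout, $N$ is large, and
$$
\mu=\sqrt{\log N/N},\qquad V=\{v\in\mathbb R^{p+1}:v_{S^c}=0\},\qquad R=\min\{\eta,1/s\}.
$$
Assumption 3.5 gives $c\log N\le\log n\le\log N$ and $s^3\log N/n\to0$. Hence
$$
\eta=(s\log n/n)^{1/3}\asymp b,\qquad a_N^2\asymp\eta^3,\qquad \sqrt s\,\eta\to0,\qquad a_N=o(R). \tag{5}
$$
The two entries in the definition of $\kappa_g$ are $\sqrt{\log n/n}\,(\sqrt s\,\eta)^g$ and $\sqrt{\log N/n}\,(\sqrt s\,a_N)^g$. Since $a_N=o(\eta)$,
$$
\kappa_0=a_N/\sqrt s,\qquad \kappa_g=\sqrt{\log n/n}\,(\sqrt s\,\eta)^g\quad(g\ge1). \tag{6}
$$

### A.1. A Technical Lemma

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). Suppose that $\mathbb E|\xi|^k\le k!\,C^k\gamma$ for all integers $k\ge2$. Then the average $\bar\xi$ of $M$ independent copies satisfies
$$
\mathbb P\big(|\bar\xi-\mathbb E\xi|>2C\sqrt{\gamma y/M}+Cy/M\big)\le2e^{-y},\qquad y>0. \tag{7}
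$$

**Lemma A.1.** *There exist a constant $A_0\ge1$ and an event $\mathcal E$ of probability at least $1-1/N$ on which, for all $\delta,v\in V$ with $|\delta|_2\le R$,*
$$
|G(\delta)-I\delta|_\infty\le A_0(\mu+|\delta|_2^2),\qquad |(D(\delta)-I)v|_\infty\le A_0\eta|v|_2. \tag{8}
$$

*Proof.* By homogeneity, it suffices to bound the second expression by $A_0\eta$ for $|v|_2\le1$. An $l_0$-Lipschitz density is bounded by $\sqrt{l_0}$. Also $\|\Sigma\|_{op}\le\lambda_+/f_1$, so Assumption 3.3 gives
$$
\mathbb E|X^{\mathrm T}z|^k\le(C\sqrt k\,|z|_2)^k\qquad(z\in\mathbb R^{p+1},\ k\ge1). \tag{9}
$$

*Step 1: means.* Condition on $X$ and use the Lipschitz property of the density. By (9) and Hölder's inequality, for every $j$,
$$
|(\mathbb EG(\delta)-I\delta)_j|=\Big|\mathbb E\,x_j\int_0^{X^{\mathrm T}\delta}\{f_{\varepsilon|X}(y)-f_{\varepsilon|X}(0)\}\,dy\Big|\lesssim|\delta|_2^2,
$$
$$
|(\mathbb ED(\delta)v-Iv)_j|=\Big|\mathbb E\,x_jX^{\mathrm T}v\int K(y)\{f_{\varepsilon|X}(X^{\mathrm T}\delta+by)-f_{\varepsilon|X}(0)\}\,dy\Big|\lesssim|\delta|_2+b\lesssim\eta .
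$$

*Step 2: deviations on a grid.* The unit ball of $V$ contains at most $N^{8s}$ points with coordinates in $N^{-7}\mathbb Z$. For each $j$ and all such points $\delta,v$ with $|\delta|_2\le R$, we apply (7) as follows, where $L=(\nu+18)\log N$:
$$
\begin{array}{l|ccc|c}
\text{variable}&\gamma&M&y&\text{deviation}\\ \hline
\xi_0=x_j(\mathbf 1\{\varepsilon\le0\}-\tau)&1&N&L&C\mu\\
\xi_1=x_j(\mathbf 1\{\varepsilon\le X^{\mathrm T}\delta\}-\mathbf 1\{\varepsilon\le0\})&1/s&N&sL&C\mu\\
\xi_2=|x_j|\,\mathbf 1\{|\varepsilon-X^{\mathrm T}\delta|\le1/N\}&1/s&N&sL&C\mu\\
\xi_3=x_j\,X^{\mathrm T}v\,K((\varepsilon-X^{\mathrm T}\delta)/b)&b&n&sL&Cb\eta
\end{array}
$$
To check the column $\gamma$, note that the density is bounded, so the four $k$-th absolute moments given $X$ are at most
$$
|x_j|^k,\qquad C|x_j|^k|X^{\mathrm T}\delta|,\qquad C|x_j|^k/N,\qquad C^k|x_jX^{\mathrm T}v|^k\,b .
$$
Take expectations using Cauchy–Schwarz, (9), $k^k\le e^kk!$ and $|\delta|_2\le1/s$. The last column follows from $s\mu\le sa_N\to0$ and $sL/n\asymp\eta^3\asymp b^3$. The total failure probability is at most
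$$
2(p+1)e^{-L}+6(p+1)N^{16s}e^{-sL}=\mathcal O(N^{-2}).
$$
Now $G_j(\delta)=\bar\xi_0+\bar\xi_1$ and $(D(\delta)v)_j=\bar\xi_3/b$. Together with Step 1, this proves the required bounds on the grid.

*Step 3: rounding.* Let $\mathcal E$ be the event that the bounds of Step 2 hold and all covariate entries satisfy $|x_{ij}|\le N$. The latter fails with probability at most $2N(p+1)e^{-N^2/C}$, so $\mathbb P(\mathcal E)\ge1-1/N$.

Round the coordinates of $\delta$ and $v$ toward zero to obtain grid points $\delta'$ and $v'$. Their norms do not increase. On $\mathcal E$, rounding moves $X_i^{\mathrm T}\delta$ and $X_i^{\mathrm T}v$ by at most $N^{-5}$, and $|X_i^{\mathrm T}v|\le N^2$. The $i$-th indicator in $G$ can therefore change only if $|\varepsilon_i-X_i^{\mathrm T}\delta'|\le1/N$. With $\xi_2$ taken at $\delta'$, this gives
$$
|G_j(\delta)-G_j(\delta')|\le\bar\xi_2\lesssim1/N+\mu .
$$
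Since $K$ and $K'$ are bounded and $b\gtrsim N^{-1/3}$,
$$
|D(\delta)v-D(\delta')v'|_\infty\lesssim N\big(N^{-5}/b+N^2N^{-5}/b^2\big)\lesssim1/N .
$$
Finally, $I\delta$ and $Iv$ move by at most $\lambda_+/N$. As $1/N\le\min\{\mu,\eta\}$, (8) follows. ∎

### A.2. Analysis of One Round

The rest of the proof is deterministic. By (5), we may assume that $A_0\sqrt s\,\eta\le\alpha\lambda_-/8$.

**Proposition A.2.** *On $\mathcal E$, suppose that $\delta\in V$, $|\delta|_2\le R$ and*
$$
\lambda\ge\frac{8A_0}\alpha\,(\mu+\eta|\delta|_2). \tag{10}
$$
*Then the function $F$ in (3) has a unique minimizer $u$ over $\mathbb R^{p+1}$. It satisfies*
$$
u\in V,\qquad |I_{S\times S}\,u_S|_\infty\le2\lambda .
$$
*In particular, $|u|_2\le2\sqrt s\,\lambda/\lambda_-$ and $|u|_\infty\le2\lambda\|I_{S\times S}^{-1}\|_\infty$.*

*Proof.* Write $D=D(\delta)$ and $G=G(\delta)$. For $v\in V$, (8) gives
$$
v^{\mathrm T}Dv\ge\lambda_-|v|_2^2-A_0\eta|v|_1|v|_2\ge\lambda_-|v|_2^2/2 .
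$$
So $F$ has a unique minimizer $u$ *over $V$*. The gradient of the smooth part of $F$ at $u$ is
$$
q=Iu+w,\qquad\text{where}\quad w=(D-I)(u-\delta)+(G-I\delta).
$$
Put $W=|w|_\infty$. Optimality over $V$ says that $-q_S/\lambda$ is a subgradient of $|\cdot|_1$ at $(\beta^*+u)_S$. Thus $|q_S|_\infty\le\lambda$, and
$$
|I_{S\times S}u_S|_\infty\le\lambda+W,\qquad |u|_2\le\sqrt s\,(\lambda+W)/\lambda_- . \tag{11}
$$
Combining (8), $|\delta|_2\le\eta$, (10) and (11), we get
$$
W\le A_0(\mu+2\eta|\delta|_2)+A_0\eta|u|_2\le\frac\alpha4\lambda+\frac\alpha8(\lambda+W).
$$
Hence $W\le3\alpha\lambda/7$, and (11) gives $|I_{S\times S}u_S|_\infty\le2\lambda$.

It remains to show that $u$ is the only global minimizer. Since $q_{S^c}=I_{S^c\times S}I_{S\times S}^{-1}(I_{S\times S}u_S)+w_{S^c}$, Assumption 3.4 and (11) yield
$$
|q_{S^c}|_\infty\le(1-\alpha)(\lambda+W)+W\le(1-\alpha/7)\lambda .
$$
The matrix $D$ is positive semidefinite because $K\ge0$. So for every $u'\in\mathbb R^{p+1}$,
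$$
F(u')-F(u)\ge q^{\mathrm T}(u'-u)+\lambda\big(|\beta^*+u'|_1-|\beta^*+u|_1\big)\ge\frac{\alpha\lambda}7\,|u'_{S^c}|_1 .
$$
In the last step, the coordinates in $S$ contribute a nonnegative amount by the subgradient property. Thus $u$ is a global minimizer, and any global minimizer lies in $V$ and so equals $u$. ∎

### A.3. Proof of Theorem 3.7 and Theorem 3.8

Let $B=\max\{1,2/\lambda_-\}$ and $A=(8A_0/\alpha)(1+Bc^{-1/2})$. By (5) and (6),
$$
\sqrt s\,\omega_{g-1}\le2a_N,\qquad \sqrt s\,\eta\,\omega_{g-1}\le c^{-1/2}\omega_g\qquad(g\ge1).
$$
Work on $\mathcal E\cap\mathcal E_0(C_0)$ and put $\delta_g=\widehat\beta_g-\beta^*$. We show by induction that
$$
\delta_g\in V,\qquad|\delta_g|_2\le BC_g\sqrt s\,\omega_g\qquad(0\le g\le t).
$$
For $g=0$ this follows from the definition of $\mathcal E_0(C_0)$. Suppose it holds for $g-1$. Then $|\delta_{g-1}|_2\le2BC_ta_N\le R$ for large $N$, and
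$$
\frac{8A_0}\alpha(\mu+\eta|\delta_{g-1}|_2)\le\frac{8A_0}\alpha(1+Bc^{-1/2})\,C_{g-1}\omega_g\le C_g\omega_g=\lambda_{N,g}.
$$
So Proposition A.2 applies with $\delta=\delta_{g-1}$. Its minimizer is $\delta_g$, which completes the induction.

At $g=t$, the proposition gives $\widehat S_t\subseteq S$ and both error bounds. A coefficient larger in magnitude than the $\ell_\infty$-error keeps its sign, which gives exact recovery. ∎

## B. Comparison to the Original Proof

The table lists the components of the proof in WS, in their numbering, and what takes their place.

| Component in WS | Here |
|---|---|
| Operator norm bound from two nets, used for both Hessians (Lemma A.2) | One grid, local Hessian only |
| Truncation argument for empirical third moments (Lemma A.3) | Not needed, since only expectations are expanded |
| Cone and restricted eigenvalue argument (Proposition A.4) | Not needed |
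| Four-term score decomposition using Lemma 1 of Chen et al. (2020) (Proposition A.5) | Identity (2) and the same grid |
| Witness argument with an expansion of the inverse sample Hessian (Lemma A.6) | The scalar inequality for $W$ |
| A further four-term decomposition for the $\ell_\infty$-error | Already contained in (11) |

The shorter route also avoids two gaps. First, the proof of Lemma A.6 in WS bounds the perturbation of the irrepresentability matrix by a term of order $s(s\log n/n)^{1/3}$. This vanishes only if $s^4\log n=o(n)$, whereas Assumption 3.5 allows every $r<1/3$. Proposition A.2 needs only $\sqrt s\,\eta\to0$. Second, WS bound $|(D-I)\delta|_\infty$ through the $S\times S$ block of $D-I$, which does not control the rows outside $S$. Lemma A.1 covers all rows.

## C. Necessity of the Proviso on the Tuning Constants

This appendix is not used in the proofs above. It shows that the constants in (4) cannot be replaced by one fixed number.

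Let $x_1$ be a fair random sign, and let $x_2,\dots,x_p,\varepsilon$ be standard normal, all independent. Take $\tau=1/2$, the Gaussian kernel, and $\beta^*=\mathbf e_1$, the coordinate vector of $x_1$. Set
$$
N=n^3,\qquad p=\lceil n^{1/4}\rceil,\qquad b=\frac{K(1)^2}{144}\Big(\frac{\log n}n\Big)^{1/3}.
$$
Then $s=1$, $I$ is $f_0=(2\pi)^{-1/2}$ times the identity, and Assumptions 3.1–3.5 hold. For $g=1,2$ we have $\omega_g\sim\sqrt{\log n/n}\,\eta^g$ and $\mu=o(\omega_g)$.

**Proposition C.1.** *In this model, let $\lambda_{N,g}=C_g\omega_g$, where $C_0,C_1,C_2$ are fixed positive constants. Consider either of the following cases:*

1. *$g=1$, $\widehat\beta_0=\beta^*+C_0a_N\mathbf e_1$ and $C_1\le C_0$;*
2. *$g=2$, $\widehat\beta_0=\beta^*$ and $C_2\le C_1$.*

*Then $|\widehat\beta_g-\beta^*|_2/\omega_g\to\infty$ in probability, and $\mathbb P(\widehat S_g\subseteq S)\to0$.*

*Proof.* All statements below hold with probability tending to one. Let $\mathcal F$ be generated by the pairs $(x_{i1},\varepsilon_i)$. We first show that round $g$ starts from $\beta^*+d\,\mathbf e_1$, where $d$ is $\mathcal F$-measurable and
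$$
\lambda_{N,g}\le\eta|d|,\qquad d=o(\eta). \tag{12}
$$
In case 1, $d=C_0a_N$ and $\eta d\sim\sqrt3\,C_0\omega_1$, so (12) holds. In case 2, Proposition A.2 applies to the first round with $\delta=0$. Hence $d$ is the minimizer of a one-dimensional $\mathcal F$-measurable problem, and $d\to0$. Stationarity reads $D_{11}(0)d+G_1(0)+\lambda_{N,1}=0$, so (8) gives $|d|\sim\sqrt{2\pi}\,\lambda_{N,1}$. Since $\lambda_{N,2}\le(1+o(1))\eta\lambda_{N,1}$, (12) holds again.

Write $D=D(d\,\mathbf e_1)$, $G=G(d\,\mathbf e_1)$, $k_i=K_b(\varepsilon_i-x_{i1}d)$ and $\sigma^2=n^{-2}\sum_{i\in\mathcal M_1}k_i^2$. By (8), $D_{11}=n^{-1}\sum_{i\in\mathcal M_1}k_i\to f_0$. At least $nb/4$ indices in $\mathcal M_1$ have $|\varepsilon_i|\le b/2$, and for these $k_i\ge K(1)/b$. Therefore
$$
\frac{K(1)^2}{4nb}\le\sigma^2\le\frac1{nb},\qquad\text{so}\qquad\sigma\sqrt{\log p}\ge3\eta\quad\text{and}\quad p\sigma\to0 .
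$$

Given $\mathcal F$, the entries $D_{j1}$, $j\ge2$, are independent $N(0,\sigma^2)$ variables. Each exceeds $3\eta$ in magnitude with probability at least $p^{-1/2-o(1)}$. So the set $T=\{j\ge2:|D_{j1}|\ge3\eta\}$ satisfies $|T|\to\infty$ in probability. Moreover, $\|\mathbb E(D\mid\mathcal F)\|_{op}\le2D_{11}$, and each entry of $D$ has conditional variance at most $2\sigma^2$. Markov's inequality for the squared Frobenius norm then gives $\|D\|_{op}\le3$.

Any minimizer $u$ of (3) satisfies
$$
|D(u-d\,\mathbf e_1)+G|_\infty\le\lambda_{N,g}\le\eta|d|, \tag{13}
$$
while (8) and (12) give $|G-f_0d\,\mathbf e_1|_\infty=o(\eta|d|)$. Hence $|(Du)_j|\ge\eta|d|$ for every $j\in T$, and
$$
3|u|_2\ge\sqrt{|T|}\,\eta|d|\ge\sqrt{|T|}\,C_g\omega_g .
$$
This proves the first claim. If $u$ were a multiple of $\mathbf e_1$, row 1 of (13) and (8) would give $|u|_2\lesssim\eta|d|$, contradicting the last display. ∎

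Case 2 rules out a constant common to all rounds, however large, even with a perfect initial estimator. In case 1, one may draw $C_0$ independently of the data from an unbounded distribution on the positive integers. The resulting initial estimator satisfies Assumption 3.6, yet every fixed $C_1$ fails with probability bounded away from zero.
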